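\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dx}{\delta x}
\newcommand{\dl}{\delta\lambda}
\renewcommand{\top}{\mathsf{T}}
\DeclareMathOperator{\MSA}{MSA}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of the Lipschitz Bound for the Method of Successive
Approximations on Contracting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Method of Successive Approximations (MSA) is a fixed-point iteration for
Pontryagin's minimum principle. Smith and Bullo bounded the Lipschitz constant
of this iteration for dynamics that are strongly contracting in an arbitrary
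norm, under Lipschitz assumptions on the dynamics, the cost gradients, and the
minimizer of the Hamiltonian. MSA converges whenever their bound is below one.
We give a short, self-contained proof of their theorem, for all norms and with
the same constants. The proof rests on one scalar inequality for a pair of
aligned vectors. With the difference of two states in one position, the
inequality bounds the forward sweep. With the difference of two costates in the
other, it bounds the backward sweep. No contraction theory for the adjoint
system is needed.
\end{abstract}

\section{Introduction}

Pontryagin's minimum principle couples three objects: a state that evolves
forward in time, a costate that evolves backward, and a control that minimizes a
Hamiltonian. The Method of Successive Approximations (MSA) \cite{KC,CL} computes
them one after another and repeats. Each pass requires only two integrations and
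a pointwise minimization, and variants of the method have been used to train
deep networks \cite{LCTE}.

The iteration can diverge, so conditions for convergence are of interest.
McAsey, Mou, and Han \cite{MMH} gave conditions involving Lipschitz constants
and the length of the horizon. Smith and Bullo \cite[Theorem~9]{SB} considered
dynamics that are strongly contracting in an arbitrary norm. Under Lipschitz
assumptions, they obtained an explicit Lipschitz constant for one pass, which
tends to zero as the horizon shrinks or the contraction rate grows, the other
constants being fixed. Their proof first develops a contraction theory for the
adjoint system. Taoufik and Missaoui \cite{TM} proved a stochastic counterpart
by a more direct argument, which relies on the Euclidean inner product.

This note gives a simpler proof of the full theorem of Smith and Bullo. In
\S\ref{sect:aligned}, we express contractivity as a scalar inequality in which
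a norm and its dual play symmetric roles, and we state a lemma that integrates
it. In \S\ref{sect:msa}, we state the theorem, which follows by using this
inequality once for each sweep, and we compare the proof with the earlier ones.
A scalar example in \S\ref{sect:example} shows that the bound can be attained.
The Appendix contains the entire proof.

Both of our tools are classical, and we prove them in the few lines they
require. Lemma~\ref{lem:aligned} is the easy half of Lumer's formula for the
logarithmic norm \cite[Lemma~12]{Lumer}. Lemma~\ref{lem:gain} differentiates the
norm of a curve as Kato does \cite[Lemma~1.3]{Kato}. Pairings of this kind are
established tools for comparing trajectories of contracting systems
\cite{AS,DJB}. Our contribution is to use their symmetry to treat the state and
the costate by the same computation.

\section{Preliminaries}

\subsection{Norms and Logarithmic Norms}

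Fix a norm $\norm{\cdot}$ on $\real^n$ and a norm $\norm{\cdot}_U$ on $\real^k$.
The norm $\norm{\cdot}$ and its dual $\norm{\cdot}_\star$ are related by
\begin{equation}\label{eq:dual}
  \norm{p}_\star=\max_{\norm{z}\le 1}p^\top z,
  \qquad
  \norm{z}=\max_{\norm{p}_\star\le 1}p^\top z.
\end{equation}
The first identity is a definition, and the second expresses the existence of
supporting hyperplanes to the unit ball \cite[\S5.5]{HJ}. In particular,
$p^\top z\le\norm{p}_\star\norm{z}$. For $A\in\real^{n\times n}$, we write
$\norm{A}$ for the induced norm and
\[
  \mu(A)=\lim_{\alpha\to0^+}\frac{\norm{I_n+\alpha A}-1}{\alpha}
\]
for the logarithmic norm. The least Lipschitz constant of a map $F$ is denoted
by $\Lip(F)$.

\subsection{Optimal Control}

Our setting is that of \cite{SB}. Let $T>0$, let $U\subset\real^k$ be compact
with $0\in U$, and let $\mathcal U$ be the set of measurable maps from $[0,T]$
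to $U$. Distances in $\mathcal U$ are measured by
$\norm{u}_{\mathcal U}=\sup_{t\in[0,T]}\norm{u(t)}_U$.

\begin{problem}[Optimal control]\label{prob:opt}
Minimize
\[
  J[u]=\int_0^T\phi(t,x(t),u(t))\,dt+\psi(x(T))
\]
over $u\in\mathcal U$, subject to
\begin{equation}\label{eq:state}
  \dot x=f(t,x,u),\qquad x(0)=x_0\in\real^n.
\end{equation}
Here $f$ is continuous, $f$ is continuously differentiable in $x$ and $u$, and
$\phi$ and $\psi$ are differentiable in $x$.
\end{problem}

The Hamiltonian and its gradient in $x$ are
\begin{align*}
  H(t,x,\lambda,u)&=\lambda^\top f(t,x,u)+\phi(t,x,u),\\
  H_x(t,x,\lambda,u)&=D_xf(t,x,u)^\top\lambda+\phi_x(t,x,u),
\end{align*}
and the costate solves
\begin{equation}\label{eq:costate}
  -\dot\lambda=H_x(t,x,\lambda,u),\qquad \lambda(T)=\psi_x(x(T)).
\end{equation}

\subsection{Method of Successive Approximations}

Let $h(t,x,\lambda)$ be a minimizer of $H(t,x,\lambda,\cdot)$ over $U$, selected
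by a fixed rule.

\begin{definition}[MSA operator]
For $u\in\mathcal U$ with state $x$ and costate $\lambda$, set
\[
  \MSA(u)(t)=h(t,x(t),\lambda(t)),\qquad t\in[0,T].
\]
The iterates from $u^{(0)}\in\mathcal U$ are $u^{(i)}=\MSA(u^{(i-1)})$.
\end{definition}

As in \cite[Definition~3]{SB}, this definition presupposes that each control has
a state and a costate on $[0,T]$. These are absolutely continuous functions that
satisfy the differential equations almost everywhere.

\section{Contractivity on Aligned Pairs}\label{sect:aligned}

\subsection{One Inequality for Both Sweeps}

Following \cite[\S5.7]{Luenberger}, call a pair $(p,z)$ of vectors in $\real^n$
\emph{aligned} if $p^\top z=\norm{p}_\star\norm{z}$. A pair that attains either
maximum in \eqref{eq:dual} satisfies $p^\top z\ge\norm{p}_\star\norm{z}$, so it
is aligned. Zero vectors are allowed.

\begin{lemma}[Lumer's inequality]\label{lem:aligned}
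If $(p,z)$ is aligned, then $p^\top Az\le\mu(A)\,p^\top z$ for every
$A\in\real^{n\times n}$.
\end{lemma}

\begin{assumption}[Strong contractivity]\label{ass:contract}
There is $c>0$ such that $\mu(D_xf(t,x,u))\le-c$ for all $t\in[0,T]$,
$x\in\real^n$, and $u\in U$.
\end{assumption}

We use this assumption only through its consequence under
Lemma~\ref{lem:aligned}:
\begin{equation}\label{eq:key}
  p^\top D_xf(t,x,u)\,z\le-c\,p^\top z
  \quad\text{for all aligned }(p,z).
\end{equation}
In the forward sweep, $z$ will be a difference of states, and $p$ will attain
the second maximum in \eqref{eq:dual}. In the backward sweep, $p$ will be a
difference of costates, and $z$ will attain the first.

\subsection{Bounds on Curves}

The next lemma turns such scalar inequalities into bounds on norms. Put
\[
  \kappa=\frac{1-e^{-cT}}{c}.
\]

\begin{lemma}[Uniform bound]\label{lem:gain}
Let $|\cdot|$ be either $\norm{\cdot}$ or $\norm{\cdot}_\star$, and let $K$ be
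the closed unit ball of the other norm. Let $y:[0,T]\to\real^n$ be absolutely
continuous, and let $c>0$ and $G\ge0$. Suppose that, for almost every $t$,
\[
  w^\top\dot y(t)\le-c\,|y(t)|+G
\]
whenever $w\in K$ and $w^\top y(t)=|y(t)|$. Then $|y(t)|\le|y(0)|+\kappa G$ for
all $t\in[0,T]$.
\end{lemma}

\section{Application to Optimal Control}\label{sect:msa}

\subsection{Contractivity of MSA}

Let $X,\Lambda\subseteq\real^n$ be any sets that contain, respectively, all
values of the states and of the costates of controls in $\mathcal U$. Each
inequality in the following assumptions is required for all $t\in[0,T]$,
$x,\bar x\in X$, $\lambda,\bar\lambda\in\Lambda$, and $u,\bar u\in U$, with
nonnegative constants.

\begin{assumption}[Lipschitz dynamics]\label{ass:f}
\[
  \norm{f(t,x,u)-f(t,x,\bar u)}\le\ell_{f,u}\norm{u-\bar u}_U.
\]
\end{assumption}

\begin{assumption}[Lipschitz Jacobian]\label{ass:fx}
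\begin{multline*}
  \norm{D_xf(t,x,u)^\top\lambda-D_xf(t,\bar x,\bar u)^\top\lambda}_\star\\
  \le\ell_{f_x,x}\norm{x-\bar x}+\ell_{f_x,u}\norm{u-\bar u}_U.
\end{multline*}
\end{assumption}

\begin{assumption}[Lipschitz cost gradients]\label{ass:cost}
\begin{multline*}
  \norm{\phi_x(t,x,u)-\phi_x(t,\bar x,\bar u)}_\star\\
  \le\ell_{\phi_x,x}\norm{x-\bar x}+\ell_{\phi_x,u}\norm{u-\bar u}_U,
\end{multline*}
and $\norm{\psi_x(x)-\psi_x(\bar x)}_\star\le\ell_{\psi_x,x}\norm{x-\bar x}$.
\end{assumption}

\begin{assumption}[Lipschitz minimizer]\label{ass:h}
The map $h:[0,T]\times X\times\Lambda\to U$ is continuous, and
\begin{multline*}
  \norm{h(t,x,\lambda)-h(t,\bar x,\bar\lambda)}_U\\
  \le\ell_{h,x}\norm{x-\bar x}+\ell_{h,\lambda}\norm{\lambda-\bar\lambda}_\star.
\end{multline*}
\end{assumption}

Assumptions 1--5 of \cite{SB} imply ours with the same constants. There the
Lipschitz conditions are stated one variable at a time, and the triangle
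inequality gives the joint forms above. The sets $X$ and $\Lambda$ in \cite{SB}
are bounded, and the problem is assumed to be nonsingular. We use neither
property, so the following statement includes \cite[Theorem~9]{SB}.

\begin{theorem}[Smith and Bullo]\label{thm:main}
Let Problem~\ref{prob:opt} satisfy Assumptions \ref{ass:contract}--\ref{ass:h},
and let $q=b_1\kappa+b_2\kappa^2$, where
\begin{align*}
  b_1&=\ell_{h,x}\ell_{f,u}
     +\ell_{h,\lambda}(\ell_{\psi_x,x}\ell_{f,u}+\ell_{\phi_x,u}+\ell_{f_x,u}),\\
  b_2&=\ell_{h,\lambda}\ell_{f,u}(\ell_{\phi_x,x}+\ell_{f_x,x}).
\end{align*}
\begin{enumerate}
\item[(i)] The operator $\MSA$ maps $\mathcal U$ into itself, and
  $\Lip(\MSA)\le q$ in the norm $\norm{\cdot}_{\mathcal U}$.
\item[(ii)] If $q<1$, then $\MSA$ is a contraction with exactly one fixed point
  $\hat u\in\mathcal U$. The iterates from every $u^{(0)}\in\mathcal U$ converge
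  to $\hat u$, and for all $i\ge0$ and $t\in[0,T]$,
  \[
    \norm{u^{(i)}(t)-\hat u(t)}_U
    \le\frac{q^i}{1-q}\,\norm{u^{(1)}-u^{(0)}}_{\mathcal U}.
  \]
\end{enumerate}
\end{theorem}

\subsection{Comparison with Earlier Proofs}

We keep the order of the estimates in \cite{SB}: first the state, then the
costate, then the new control. The simplification lies in how the first two are
obtained. The proof in \cite{SB} relies on
\begin{itemize}
\item a comparison lemma for nonlinear contracting systems with several inputs,
  stated there without proof (Lemma~1);
\item the duality of induced and logarithmic norms, and the resulting
  contractivity of the adjoint (Lemma~4 and Theorem~5);
\item bounds on the states and costates (Lemma~6); and
\item a five-term estimate for the costate, obtained by exchanging a double
  integral and then relaxed to a uniform bound (Theorem~7 and Corollary~8).
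\end{itemize}
Lemmas \ref{lem:aligned} and \ref{lem:gain} take the place of this chain. Since
\eqref{eq:key} is scalar, the ordinary mean value theorem handles the
nonlinearity of $f$. Since alignment treats the two norms alike, passing to the
adjoint requires only the identity $z^\top A^\top p=p^\top Az$. We do not
reprove the finer estimate of \cite[Theorem~7]{SB}, which
Theorem~\ref{thm:main} does not need.

The double integral disappears because we bound the difference of states
uniformly before using it in the costate equation. The proof of
\cite[Theorem~VI.3]{TM} also takes suprema in this order. With the noise
removed, that proof gives a Euclidean version of Theorem~\ref{thm:main} in which
several Lipschitz constants are merged. It differentiates squared norms, and it
uses a separate argument with Dini derivatives where a difference vanishes
\cite[Lemma~III.4]{TM}. Lemma~\ref{lem:gain} never divides by a norm, so neither
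the zeros of a curve nor the corners of a unit ball need separate treatment.

\section{Example}\label{sect:example}

To test the constants, take $n=k=1$ with the absolute value as norm,
$U=[-1,1]$, $x_0=0$, and
\[
  f=-cx+u,\qquad \phi=\tfrac12(u^2+\eta x^2),\qquad \psi=\tfrac12\gamma x^2,
\]
where $\gamma,\eta\ge0$. The minimizer $h$ is the projection of $-\lambda$ onto
$U$. The assumptions hold with $\ell_{f,u}=\ell_{h,\lambda}=1$,
$\ell_{\psi_x,x}=\gamma$, $\ell_{\phi_x,x}=\eta$, and all other Lipschitz
constants zero. Thus $q=\gamma\kappa+\eta\kappa^2$.

We have $\MSA(0)=0$. A constant control $\varepsilon>0$ gives
$x(t)=\varepsilon(1-e^{-ct})/c$ and
\[
  \lambda(t)=\gamma e^{-c(T-t)}x(T)+\eta\int_t^Te^{-c(\tau-t)}x(\tau)\,d\tau.
\]
For small $\varepsilon$ the projection is inactive, so
$\Lip(\MSA)\ge\lambda(t)/\varepsilon$ for every $t$. If $\eta=0$, the choice
$t=T$ gives $\Lip(\MSA)=\gamma\kappa=q$. If $\gamma=0$, then, since $x$ is
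increasing, the choice $t=T/2$ gives
\[
  \Lip(\MSA)\ge\eta\,\frac{(1-e^{-cT/2})^2}{c^2}=\frac{q}{(1+e^{-cT/2})^2}.
\]
The last denominator tends to one as $cT\to\infty$. Hence neither $b_1$ nor
$b_2$ can be multiplied by a universal constant less than one in
Theorem~\ref{thm:main}(i).

\section{Conclusions}

For strongly contracting dynamics with the stated Lipschitz properties, we have
derived the bound of Smith and Bullo on the MSA operator from the single
inequality \eqref{eq:key}. Each sweep multiplies the size of its forcing by at
most $\kappa$. The term in $\kappa^2$ arises because the output of the forward
sweep forces the backward one. It would be natural to try the same argument on
regularized or discretized versions of MSA, such as those in \cite{LCTE,MMH}.

\appendices
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:aligned}}

For $\alpha>0$, alignment gives
\[
  p^\top(I_n+\alpha A)z
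  \le\norm{p}_\star\norm{I_n+\alpha A}\norm{z}
  =\norm{I_n+\alpha A}\,p^\top z.
\]
Subtract $p^\top z$, divide by $\alpha$, and let $\alpha\to0^+$.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:gain}}

The function $r=|y|$ is absolutely continuous. At almost every $t\in(0,T)$, both
$r$ and $y$ are differentiable and the hypothesis holds. Fix such a $t$, and use
\eqref{eq:dual} to choose $w\in K$ with $w^\top y(t)=r(t)$. The function
$s\mapsto r(s)-w^\top y(s)$ is nonnegative and vanishes at $t$, so its
derivative vanishes there. Therefore
\[
  \dot r(t)=w^\top\dot y(t)\le-c\,r(t)+G.
\]
Multiplying by $e^{ct}$ and integrating, we obtain, for all $t\in[0,T]$,
\[
  r(t)\le e^{-ct}r(0)+\frac{1-e^{-ct}}{c}\,G\le r(0)+\kappa G.
  \tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem \ref{thm:main}}

Let $u,\bar u\in\mathcal U$ have states $x,\bar x$ and costates
$\lambda,\bar\lambda$. Put $\dx=x-\bar x$, $\dl=\lambda-\bar\lambda$, and
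$d=\norm{u-\bar u}_{\mathcal U}$. We suppress the argument $t$, and relations
involving time derivatives hold for almost every $t$.

\emph{Step 1: The state.} Fix $t$, and let $\norm{p}_\star\le1$ and
$p^\top\dx=\norm{\dx}$. The mean value theorem for the scalar function
$p^\top f(\cdot,u)$ gives a point $\xi\in\real^n$ such that
\begin{align*}
  p^\top\delta\dot x
  &=p^\top D_xf(\xi,u)\,\dx+p^\top\bigl(f(\bar x,u)-f(\bar x,\bar u)\bigr)\\
  &\le-c\norm{\dx}+\ell_{f,u}d.
\end{align*}
The inequality uses \eqref{eq:key} for the aligned pair $(p,\dx)$, together with
Assumption~\ref{ass:f}. Since $\dx(0)=0$, Lemma~\ref{lem:gain} yields
\begin{equation}\label{eq:dx}
  \norm{\dx}\le R:=\kappa\,\ell_{f,u}d\quad\text{on }[0,T].
\end{equation}

\emph{Step 2: The costate.} Since $H_x$ is affine in $\lambda$, equation
\eqref{eq:costate} gives $-\delta\dot\lambda=D_xf(x,u)^\top\dl+g$, where
\[
  g=H_x(x,\bar\lambda,u)-H_x(\bar x,\bar\lambda,\bar u).
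\]
By \eqref{eq:dx} and Assumptions \ref{ass:fx} and \ref{ass:cost}, we have
$\norm{\dl(T)}_\star\le\ell_{\psi_x,x}R$ and
\[
  \norm{g}_\star\le G:=(\ell_{\phi_x,x}+\ell_{f_x,x})R
  +(\ell_{\phi_x,u}+\ell_{f_x,u})d.
\]
Fix $t$, and let $\norm{z}\le1$ and $\dl^\top z=\norm{\dl}_\star$. By
\eqref{eq:key} for the aligned pair $(\dl,z)$,
\[
  -z^\top\delta\dot\lambda=\dl^\top D_xf(x,u)\,z+g^\top z
  \le-c\norm{\dl}_\star+G.
\]
Lemma~\ref{lem:gain}, applied to $y(t)=\dl(T-t)$, yields
\begin{equation}\label{eq:dl}
  \norm{\dl}_\star\le\ell_{\psi_x,x}R+\kappa G\quad\text{on }[0,T].
\end{equation}

\emph{Step 3: The control.} By Assumption~\ref{ass:h}, the signal $\MSA(u)$ is
continuous with values in $U$, so it belongs to $\mathcal U$. The same
assumption, with \eqref{eq:dx} and \eqref{eq:dl}, gives
\begin{align*}
  &\norm{\MSA(u)-\MSA(\bar u)}_{\mathcal U}\\
  &\qquad\le\ell_{h,x}R+\ell_{h,\lambda}(\ell_{\psi_x,x}R+\kappa G)
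  =(b_1\kappa+b_2\kappa^2)\,d.
\end{align*}
This proves (i). The space $\mathcal U$ is complete, because $U$ is closed and
uniform limits of measurable maps are measurable. Statement (ii) is therefore
Banach's fixed point theorem for the map $\MSA$. Its error bound follows by
summing
$\norm{u^{(j+1)}-u^{(j)}}_{\mathcal U}\le q^j\norm{u^{(1)}-u^{(0)}}_{\mathcal U}$
over $j\ge i$. \hfill$\blacksquare$

\begin{remark}[Bounded trajectories]
The proof does not need bounded sets $X$ and $\Lambda$, but its steps supply
them, which helps in checking Assumptions \ref{ass:fx}--\ref{ass:h}. Let
Assumptions \ref{ass:contract} and \ref{ass:f} hold for all $x\in\real^n$, as in
\cite{SB}. Step~1 with $\bar u=0$ keeps every state within
$\kappa\,\ell_{f,u}\max_{v\in U}\norm{v}_U$ of the unforced one. If also
$\norm{\psi_x}_\star\le M_\psi$ and $\norm{\phi_x}_\star\le M_\phi$ along all
trajectories, then the argument for \eqref{eq:dl}, with $\lambda$ and $\phi_x$
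in place of $\dl$ and $g$, gives
$\norm{\lambda}_\star\le M_\psi+\kappa M_\phi$.
\end{remark}

\end{document}
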